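\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Exact tail asymptotics for structured binary embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Choromanski's binary hash applies a randomized Hadamard transform, random signs, a structured $k\times n$ Gaussian matrix and the sign function. His main theorem bounds from above the tails of the Hamming distance between two hashes. We determine these tails with small relative error. Suppose that the matrix is Toeplitz or circulant and that the angle between the inputs is bounded away from $0$ and $\pi$. A tail of probability $e^{-L}$ under fully random hashing then has probability $(1+O(kL/n))e^{-L}$ under structured hashing, provided that
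$1\le L\le c\min\{n/(k\log^3 n),\,(n^2/k)^{1/5}\}$.
Examples with the Sylvester Hadamard matrix show that the error term is optimal, and that both upper limits on $L$ are needed, apart from the factor $\log^3 n$. With $\sqrt{n/k}$ in place of $(n^2/k)^{1/5}$, the estimate holds at every angle and for every event determined by the set of differing bits. We prove the estimates for all $\Psi$-regular matrices, with an explicit dependence on $\Psi$ and none on the chromatic number.
\end{abstract}

\section{Hashing mechanism}

We study the mechanism of Choromanski \cite{Ch}, without modifying it. The data have dimension $n\ge2$, and a hash has $k\le n$ bits. Let $g=(g_1,\dots,g_t)$ be a standard Gaussian vector. A $k\times n$ matrix $\cP$ is \emph{$\Psi$-regular} if
\[
\cP_{a,j}=\sum_{l\in\cS_{a,j}}g_l ,
\]
where the deterministic sets $\cS_{a,j}\subseteq\{1,\dots,t\}$ satisfy two conditions:
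\begin{itemize}
\item in each row $a$, the sets $\cS_{a,1},\dots,\cS_{a,n}$ are nonempty, disjoint and of equal size;
\item for different rows $a,b$, we have $\sum_j|\cS_{a,j}\cap\cS_{b,j}|\le\Psi$.
\end{itemize}
The second condition is stated as in \cite{CCB}; it is the property used in the proofs of \cite{Ch}. Toeplitz matrices, $\cP_{a,j}=g_{j-a}$ after relabelling the pool, are $0$-regular. So are circulant matrices, where $j-a$ is read modulo $n$.

Let $\cH$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Let $\cR$ and $\cD=\diag(d)$ be diagonal matrices of independent uniform signs, independent of each other and of $g$. The \emph{extended} and the \emph{short} model are, respectively,
\[
h(x)=\sign(\cP\cD\cH\cR x)\qquad\text{and}\qquad h(x)=\sign(\cP\cD x).
\]
Fix unit vectors $p,r$ at angle $\theta=\theta_{p,r}\in(0,\pi)$. Their \emph{disagreement pattern} $X\in\{0,1\}^k$ has $X_a=1$ exactly when $h(p)_a\ne h(r)_a$. Writing $|x|$ for the number of ones in a binary string, we estimate $\theta/\pi$ by $\tilde\theta_{p,r}=|X|/k$. For collinear vectors this estimate is almost surely exact. Put
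\[
q=\theta/\pi,\qquad \sigma^2=q(1-q),\qquad Q=\mathrm{Bernoulli}(q)^{\otimes k}.
\]
If $\cP$ has independent entries, then $X$ has law $Q$ \cite{Cha}. Our aim is to compare $\PP(X\in A)$ with $Q(A)$ for structured $\cP$, on events $A$ that may be exponentially rare.

\section{Theoretical results}

\subsection{Introduction}

The main theorem of \cite{Ch} bounds $\PP(|\tilde\theta_{p,r}-q|>\epsilon)$ in the extended model, in terms of $\Psi$, $1/\theta$ and a chromatic number attached to $\cP$. Its Toeplitz corollary, with $\epsilon=k^{-1/3}$, has the failure term $(k^7/n)^{1/3}$. In \cite{CCB} this term becomes $3e^{-k^{1/3}/2}$ for sufficiently large $n$.

For circulant matrices, Yu et al.\ \cite{Yu} bound the deviation by $4\log(k/\delta)/\sqrt k$ with probability $1-\delta$, under a flatness condition that forces $k\lesssim\sqrt n$. Oymak \cite{Oy} shows that a closely related map embeds $N$ points with $O(\epsilon^{-3}\log N)$ bits when $\log N\lesssim\epsilon^2n^{1/3}/\log n$. Dirksen and Stollenwerk \cite{DS} bound the variance by $O(1/k+1/\sqrt n)$ when the rows are chosen at random. Other work changes the mechanism. The dithered double circulant map of \cite{DMS} attains the optimal order of bits for much larger sets than we treat, and \cite{KN,Sm} analyse one-bit estimators built on other fast transforms.

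These results give upper bounds on the error. We obtain two-sided estimates that identify the tail probability, including the constant in the exponent and the prefactor, and we find the worst-case order of the relative error.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and logarithms are natural. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|Y\|_{(\tau)}=(\E|Y|^\tau)^{1/\tau}$.

We begin by describing the law of $X$. Let the columns of $U_0\in\R^{n\times2}$ be an orthonormal basis of the span of $p,r$. Put $U=\cH\cR U_0$ in the extended model and $U=U_0$ in the short one, and denote the rows of $U$ by $u_j^T$. Let $V_a\in\R^{t\times n}$ have as its $j$th column the indicator of $\cS_{a,j}$, scaled to unit length. Then $V_a$ has nonnegative entries, $V_a^TV_a=I$, and $\tr(V_a^TV_b)\le\Psi$ for $a\ne b$.

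\begin{lemma}\label{lem:rep}
Let $Z_a=U^T\cD V_a^Tg\in\R^2$. Given $\cD,\cR$, the vector $(Z_1,\dots,Z_k)$ has law $\mathcal N(0,I+M)$, where $M$ has the $2\times2$ blocks
\[
M_{aa}=0,\qquad M_{ab}=U^T\cD V_a^TV_b\cD U\quad(a\ne b).
\]
There is a deterministic cone $\cU=-\cU\subset\R^2$ of standard Gaussian measure $q$ such that $X_a=\one[Z_a\in\cU]$ almost surely.
\end{lemma}

\begin{proof}
The covariance follows from the definition and from $U^TU=I$. Write $p=U_0\bar p$ and $r=U_0\bar r$. Then $h(p)_a=\sign\langle Z_a,\bar p\rangle$, and likewise for $r$. Take $\cU=\{z:\langle z,\bar p\rangle\langle z,\bar r\rangle<0\}$, a union of two opposite sectors of angle $\theta$. \qed
\end{proof}

\subsection{The dependence parameter}

The following quantity takes the place of the chromatic number in our proofs.

\begin{definition}
For a matrix $M$ divided into $2\times2$ blocks, let
\[
|M|_4=\Big(\sum_{a,b}\|M_{ab}\|_F^4\Big)^{1/4},\qquad \Delta(M)=\|M\|^2+|M|_4^2 .
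\]
\end{definition}

For $T\subseteq[k]=\{1,\dots,k\}$, let $M_T$ be the principal submatrix formed by the blocks in $T$. Then
\begin{equation}\label{eq:mono}
\Delta(M_T)\le\min\{\Delta(M),\,2\|M_T\|_F^2\}.
\end{equation}
Fourth powers appear because $X_a$ is an even function of $Z_a$. For Toeplitz matrices $\Delta(M)$ is typically at most $k/n$ times a power of $\log n$. A bound on the typical value is not enough, however, since atypical values of $M$ can be far more likely than the event $A$ itself.

\subsection{Tail asymptotics for structured hashing with the \textit{sign} function}

Our main result concerns the extended model.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Consider the extended $\Psi$-regular model and put
\[
\kappa=\frac kn+\Big(\frac{k\Psi}{n}\Big)^2 .
\]
Let $L\ge1$ satisfy $\kappa L\log^3n\le c$, and let $A\subseteq\{0,1\}^k$. Assume one of the following.
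\begin{itemize}
\item[(a)] $\kappa L^2\le c$.
\item[(b)] $A=\{x:|x|\ge(q+\epsilon)k\}$ or $A=\{x:|x|\le(q-\epsilon)k\}$ with $\epsilon>0$, and
\[
kL\,(n+L^4+\Psi^2L^2)\le c\,v\,n^2,
\]
where $v=1$ if $L\le2\epsilon^2k$, and $v=\sigma^2$ otherwise.
\end{itemize}
Then
\begin{equation}\label{eq:main}
|\PP(X\in A)-Q(A)|\le C\kappa L\,\max\{Q(A),e^{-L}\}.
\end{equation}
\end{theorem}

When $Q(A)\ge e^{-L}$, this says that $\PP(X\in A)/Q(A)=1+O(\kappa L)$. For $\Psi=0$ and a fixed angle, case (b) covers all tails with
\begin{equation}\label{eq:zone}
L\le c_\theta\min\Big\{\frac{n}{k\log^3n},\ \Big(\frac{n^2}{k}\Big)^{1/5}\Big\}.
\end{equation}
Case (a) is uniform in the angle and allows any event, for example a prescribed value of the Hamming distance.

For datasets we recover Hoeffding's bound with its optimal constant.

\begin{theorem}\label{thm:toep}
Consider the extended model with a $0$-regular matrix, such as a Toeplitz or circulant one. Let $\epsilon>0$ satisfy $\epsilon^2k\ge1$, $\epsilon^2k^2\log^3n\le cn$ and $\epsilon^5k^3\le cn$. Then, for every set of $N$ unit vectors,
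\[
\PP\Big(\max_{p,r}\Big|\tilde\theta_{p,r}-\frac{\theta_{p,r}}{\pi}\Big|\ge\epsilon\Big)
\le\Big(1+\frac{C\epsilon^2k^2}{n}\Big)N(N-1)\,e^{-2\epsilon^2k}.
\]
\end{theorem}

To obtain this, apply case (b) with $L=2\epsilon^2k$ to both tails of every pair, and use Hoeffding's inequality $Q(A)\le e^{-L}$. At the accuracy $\epsilon=k^{-1/3}$ considered in \cite{Ch}, Theorem~\ref{thm:toep} holds for $k\le c(n/\log^3n)^{3/4}$, whereas the corollary there needs $k<n^{1/7}$.

In the short model the estimate depends on how flat the span of $p,r$ is.

\begin{theorem}\label{thm:short}
Consider the short $\Psi$-regular model. Put $\mu=\max_j\|u_j\|_2^2$ and $\kappa=k\mu+(k\mu\Psi)^2$. If $L\ge1$ and $\kappa(L+\log^2n)\le c$, then \eqref{eq:main} holds for every $A\subseteq\{0,1\}^k$.
\end{theorem}

The last theorem shows how far Theorem~\ref{thm:main} is from being improvable.

\begin{theorem}\label{thm:sharp}
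Consider the extended model with $n$ a power of two, $\cH$ the Sylvester matrix and $\cP$ Toeplitz or circulant. Let $q=1/2$, $k^{-1/2}\le\epsilon\le c$, $A=\{x:|x|\ge(\frac12+\epsilon)k\}$ and $L=\log(1/Q(A))$.
\begin{itemize}
\item[(i)] If $k(L+\log^2n)\le cn$, then some orthonormal pair $p,r$ has
$\PP(X\in A)\ge(1+ckL/n)\,Q(A)$.
\item[(ii)] If $kL\le n$ and $kL^5\ge Cn^2$, then some orthonormal pair $p,r$ has
$\PP(X\in A)\ge Q(A)^{1/2}$.
\end{itemize}
\end{theorem}

By (i), the error term in \eqref{eq:main} is attained, and the ratio stays away from $1$ when $L$ is a small constant times $n/k$. By (ii), even the exponent changes beyond the second limit in \eqref{eq:zone}. We do not know whether the factor $\log^3n$ can be removed, and we do not claim that the dependence on $\Psi$ or $\theta$ is optimal. Theorems~\ref{thm:main}, \ref{thm:short} and \ref{thm:sharp} are proved in the Appendix.

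\section{Appendix}

For small $c$ the hypotheses of each theorem force $n$ to be large, so we assume $\log n\ge4$. We use five standard facts. In them, $d$ and $d'$ are independent uniform sign vectors.

\begin{itemize}
\item[(F1)] \emph{Decoupling} \cite[Section 6.1]{Ve}. Let $\xi_j$ be independent centered random vectors, $(\xi_j')$ an independent copy, $B_{jl}$ bilinear maps into a finite-dimensional space, and $\psi$ convex. Then
\[
\E\psi\Big(\sum_{j\ne l}B_{jl}(\xi_j,\xi_l)\Big)\le\E\psi\Big(4\sum_{j,l}B_{jl}(\xi_j,\xi'_l)\Big).
\]
\item[(F2)] \emph{Convex concentration} \cite[Theorem 4.7]{LT}. For a seminorm $\phi$ on $\R^n$ and $\tau\ge1$, we have $\|\phi(d)\|_{(\tau)}\le\E\phi(d)+C\sqrt\tau\sup_{\|x\|_2\le1}\phi(x)$.
\item[(F3)] \emph{Iterated noncommutative Khintchine inequality} \cite{HP,BLNH}. For $m\times m$ matrices $A_{jl}$, $j,l\le n$, the quantity $\E\|\sum_{j,l}d_jd'_lA_{jl}\|$ is at most $C\log(mn)$ times the largest of
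\[
\Big\|\sum A_{jl}A_{jl}^T\Big\|^{1/2},\quad\Big\|\sum A_{jl}^TA_{jl}\Big\|^{1/2},\quad\|[A_{jl}]_{j,l}\|,\quad\|[A_{lj}]_{j,l}\|.
\]
\item[(F4)] \emph{Pisier's inequality} \cite[Theorem 2.2]{Pi}. Let $s$ be uniform on $[-1,1]^k$, $\zeta$ an independent standard normal variable, $F$ Lipschitz and $\psi$ convex. Then $\E\psi(F(s)-\E F)\le\E\psi(2\|\nabla F(s)\|_2\,\zeta)$. This follows from the Gaussian statement, which has constant $\pi/2$, because each $s_a$ is a $1$-Lipschitz image of a standard normal variable.
\item[(F5)] \emph{Hypercontractivity} \cite[Theorems 9.21 and 10.21]{OD}. Let $F$ be a polynomial of degree at most $m$, and let $\nu\ge2$. For uniform signs, $\|F\|_{(\nu)}\le\nu^{m/2}\|F\|_{(2)}$. Under $Q$, $\|F\|_{(\nu)}\le(\nu/\sigma^2)^{m/2}\|F\|_{(2)}$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}

Lemmas~\ref{lem:det} and \ref{lem:exp} compare the conditional law of $X$ with $Q$ when $\Delta(M)$ is small. Lemmas~\ref{lem:mom} and \ref{lem:had} estimate $M$. Lemma~\ref{lem:point} will be applied to a random subset of the rows when $\Delta(M)$ is large.

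The first lemma is a second moment estimate after symmetrization, in the spirit of the high-temperature analysis of spin glasses \cite{ALR}. Sign averaging of Gaussian densities with very small correlations is also used in \cite{Zh}.

\begin{lemma}\label{lem:det}
There is $c_0\in(0,1/4]$ with the following property. Let $M$ be symmetric, with zero diagonal blocks and $\Delta(M)\le c_0$. Let $s$ be uniform on $[-1,1]^k$ and $\Xi=\diag(s_1I_2,\dots,s_kI_2)$. Then $\E\det(I-\Xi M\Xi M)^{-1/2}\le2$.
\end{lemma}

\begin{proof}
Put $\delta=\Delta(M)^{1/2}$ and $F(s)=-\log\det(I-\Xi M)$. The integrand equals $e^{(F(s)+F(-s))/2}$. By Cauchy--Schwarz it suffices to show that $\E e^F\le2$.

The matrix $G=(I-M\Xi)^{-1}M$ is symmetric and satisfies $\|G\|\le2\delta$. If $\Pi_a$ denotes the projection onto block $a$, then
\[
G=M+M\Xi G,\qquad\partial_aG=G\Pi_aG,\qquad\partial_aF=\tr G_{aa},\qquad\partial_a^2F=\|G_{aa}\|_F^2 .
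\]
Set $Y=(\sum_a\|G_{aa}\|_F^2)^{1/2}$, $y=\|Y\|_{(2)}$ and $z=(\E|G|_4^4)^{1/4}$. We bound $y$ and $z$ in terms of each other.

Integration by parts gives $\E[s_af]=\E[\rho_a\partial_af]$ for smooth $f$, where $\rho_a=(1-s_a^2)/2\le1/2$. Hence $\E G-M=\E[M\diag(\rho_aG_{aa})G]$, and so
\begin{equation}\label{eq:bias}
\|\E G-M\|_F\le\delta^2y .
\end{equation}
Apply (F4) with $\psi(x)=x^2$ to the entries of the diagonal blocks of $G$. Since $M_{aa}=0$,
\[
y\le\delta^2y+2\Big(\E\sum_{a,b}\|G_{ab}G_{ba}\|_F^2\Big)^{1/2}\le\delta^2y+2z^2 .
\]
Thus $y\le3z^2$. Every block matrix $B$ satisfies $|B|_4^4\le2\|B\|^2\|B\|_F^2$, so \eqref{eq:bias} yields $|\E G-M|_4\le4\delta^{3/2}z$.

Let $\Omega_{ab}=\|G_{ab}\|_F^2$. This symmetric matrix has row sums at most $8\delta^2$, so $\|\Omega^2\|_F\le8\delta^2\|\Omega\|_F=8\delta^2|G|_4^2$. The squared gradient of each entry of $G_{ab}$ is at most $(\Omega^2)_{ab}$. Therefore (F4) with $\psi(x)=x^4$ gives $\E|G-\E G|_4^4\le C\delta^4z^4$. The triangle inequality now shows that $z\le\delta+C\delta z$. For small $c_0$ we conclude that
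\[
z\le2\delta,\qquad y\le12\delta^2 .
\]

Replacing $M$ by $\lambda M$ turns $G(s)$ into $\lambda G(\lambda s)$. So the last bound also gives $\E Y(\lambda s)^2\le144\lambda^2\delta^4$ for $0<\lambda\le1$. Integrating by parts again,
\[
\frac{d}{d\lambda}\E F(\lambda s)=\lambda\sum_a\E\big[\rho_a\,(\partial_a^2F)(\lambda s)\big]\le72\lambda^3\delta^4 ,
\]
and hence $\E F\le18\delta^4$. Since $\|\nabla F\|_2^2\le2Y^2$, (F4) with $\psi=\exp$ gives $\E e^F\le e^{18\delta^4}\E e^{4Y^2}$. The formula for $\partial_aG$ shows that $Y$ is $6\delta^2$-Lipschitz. By (F4), $Y-\E Y$ is sub-Gaussian with parameter $12\delta^2$, and also $\E Y\le12\delta^2$. Thus $\E e^F\le2$ when $c_0$ is small enough. \qed
\end{proof}

Fix $A\subseteq\{0,1\}^k$ and $L\ge1$, and put $\bar Q=\max\{Q(A),e^{-L}\}$. The functions $\chi_S(x)=\prod_{a\in S}((x_a-q)/\sigma)$ form an orthonormal basis under $Q$. Define
\[
b_S=\E[\chi_S(X)\mid\cD,\cR],\qquad J_m=\sum_{|S|=m}b_S\,\E_Q[\chi_S\one_A].
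\]
Since $b_S=0$ for $|S|=1$, we have
\begin{equation}\label{eq:expansion}
\PP(X\in A\mid\cD,\cR)=Q(A)+\sum_{m=2}^kJ_m .
\end{equation}

\begin{lemma}\label{lem:exp}
There are $c_1,C_1>0$ with $e^{C_1c_1}\le4/3$ such that, if $\Delta=\Delta(M)\le c_1$, then for every $m\ge2$
\begin{align}
|J_m|&\le2^{-m}e^{C_1L\Delta}\,\bar Q,\label{eq:J1}\\
|J_m|&\le\Big(C\Big(1+\frac Lm\Big)\Big)^{m/2}\Big(\sum_{|S|=m}\|M_S\|_F^{2m}\Big)^{1/2}\bar Q.\label{eq:J2}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\Delta>0$. Let $\gamma$ denote standard Gaussian measure, and let $\ell_M$ be the density of $\mathcal N(0,I+M)$ with respect to $\gamma$. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_k)$, let $\ell_M^\alpha$ be the Hermite component of degree $\alpha_a$ in each block $a$. For symmetric $M,M'$ of norm less than $1$, Gaussian integration gives
\[
\int e^{\langle y,z\rangle-\|y\|_2^2/2}\ell_M(z)\,d\gamma(z)=e^{y^TMy/2},\qquad
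\langle\ell_{M'},\ell_M\rangle_\gamma=\det(I-M'M)^{-1/2}.
\]
The first identity shows that $\ell^\alpha_{\Xi M\Xi}=s^\alpha\ell_M^\alpha$ and $\ell^\alpha_{\lambda M}=\lambda^{|\alpha|/2}\ell^\alpha_M$. The second then gives
\[
\sum_\alpha s^\alpha\|\ell^\alpha_M\|_\gamma^2=\det(I-\Xi M\Xi M)^{-1/2}.
\]
Apply this identity and Lemma~\ref{lem:det} to $\lambda M$, where $\lambda=(c_0/\Delta)^{1/2}$. The odd moments of $s_a$ vanish, and $\E s_a^j=1/(j+1)\ge2^{-j}$ for even $j$. Put $\beta=2/\lambda$, which is at most $1/2$ if $c_1\le c_0/16$. We obtain
\begin{equation}\label{eq:even}
\sum_{\alpha:\ \text{all }\alpha_a\text{ even}}\beta^{-|\alpha|}\|\ell^\alpha_M\|_\gamma^2\le2 .
\end{equation}

The function $f=(\one_\cU-q)/\sigma$ is even and centered, so its Hermite components $f_j$ vanish unless $j\ge2$ is even. Let $Z,Z'$ be jointly Gaussian standard planar vectors with cross-covariance $\frac12I_2$. Their joint density is at most $3$ times that of $\mathcal N(0,\frac32I_4)$. Since $\cU$ is a cone, $\PP(Z,Z'\in\cU)\le3q^2$. The complement of $\cU$ satisfies the same bound with $1-q$ in place of $q$. By Mehler's formula,
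\[
\sum_j2^{-j}\|f_j\|_\gamma^2=\E f(Z)f(Z')\le\frac{2\min(q,1-q)^2}{\sigma^2}\le8\sigma^2 .
\]
It follows that $\sum_j\beta^j\|f_j\|_\gamma^2\le32\beta^2\sigma^2$.

Now $b_S=\langle\ell_M,\prod_{a\in S}f(z_a)\rangle_\gamma$ involves only multi-indices with even entries and support exactly $S$. Cauchy--Schwarz and \eqref{eq:even} therefore give
\begin{equation}\label{eq:level}
\sum_{|S|=m}b_S^2\le2(32\beta^2\sigma^2)^m\le(C\sigma^2\Delta)^m .
\end{equation}
Applying this to $M_S$ and using \eqref{eq:mono}, we also get $b_S^2\le(C\sigma^2\|M_S\|_F^2)^{|S|}$.

We finish as in the proof of the level-$m$ inequality \cite{OD}. Take $\nu=2(1+L/m)$. Then $Q(A)^{1-1/\nu}\le\bar Qe^{L/\nu}\le\bar Qe^{m/2}$. H\"older's inequality and (F5) give
\[
|J_m|\le\bar Q\,\Big(\frac{2e(1+L/m)}{\sigma^2}\Big)^{m/2}\Big(\sum_{|S|=m}b_S^2\Big)^{1/2}.
\]
The powers of $\sigma$ cancel, and the bound on individual $b_S$ yields \eqref{eq:J2}. Using \eqref{eq:level} and $(x/m)^m\le e^x$ instead, we get
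\[
|J_m|/\bar Q\le\big(C(m+L)\Delta/m\big)^{m/2}\le4^{-m}e^{8C(m+L)\Delta}.
\]
This gives \eqref{eq:J1} with $C_1=8C$, once $c_1$ is small enough that $e^{C_1c_1}\le4/3$. \qed
\end{proof}

Next we estimate $M$, using only the randomness of $\cD$.

\begin{lemma}\label{lem:mom}
Fix $U$ with $\max_j\|u_j\|_2^2\le\mu$, and fix $T\subseteq[k]$ with $|T|\le K$. Let $\omega=K\mu$ and $\tau\ge4$, and assume $\omega(\tau+\log^2n)+\omega^2\Psi^2\le1$. Then
\begin{align}
\big\|\Delta(M_T)^{1/2}\big\|_{(\tau)}^2&\le C\big(\omega(\tau+\log^2n)+\omega^2\Psi^2\big),\label{eq:m1}\\
\big\|\,\|M_T\|_F\big\|_{(\tau)}^2&\le C\big(\omega(\tau+K)+\omega^2\Psi^2\big).\label{eq:m2}
\end{align}
\end{lemma}

\begin{proof}
We may assume $|T|\ge2$. Let $W_j=[V_ae_ju_j^T]_{a\in T}\in\R^{t\times2|T|}$ and $W(x)=\sum_jx_jW_j$. Then $I+M_T=W(d)^TW(d)$, and
\[
\sum_jW_jW_j^T\preceq\omega I,\qquad\|W(x)\|_F^2\le\omega\|x\|_2^2,\qquad\sum_jW_j^TW_j=I+\bar M .
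\]
Here $\bar M_{aa}=0$ and $\bar M_{ab}=\sum_j(V_a^TV_b)_{jj}u_ju_j^T$ for $a\ne b$. Hence $\|\bar M\|_F\le\omega\Psi\le1$. With $A_{jl}=W_j^TW_l$ we have $M_T-\bar M=\sum_{j\ne l}d_jd_lA_{jl}$. By (F1) it suffices to estimate $B=W(d)^TW(d')$.

We first bound expectations. For the Frobenius norm,
\[
\E\|B\|_F^2=\tr\Big(\sum_jW_jW_j^T\Big)^2\le2K\omega .
\]
For the operator norm, the first two quantities in (F3) are at most $\sqrt{2\omega}$ and the third is at most $\omega$. After reordering rows and columns, $[A_{lj}]_{j,l}$ is a $2|T|\times2|T|$ array of matrices $\diag(x)V_b^TV_a\diag(y)$, where $x,y$ are columns of $U$. Each has norm at most $\mu$, so the fourth quantity is at most $2\omega$. Thus $\E\|B\|\le C\sqrt\omega\log n\le C$. In particular, $\E\|W(d)\|^2\le2+4\E\|B\|\le C$.

Let $\|\cdot\|_*$ be either of the two norms. Then
\[
\|W(x)^TW(y)\|_*\le\sqrt\omega\,\|W(x)\|\,\|y\|_2 ,
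\]
and the same holds with $x,y$ exchanged on the right. Apply (F2) in $d'$, and then in $d$ to the seminorms $\E_{d'}\|W(\cdot)^TW(d')\|_*$ and $\|W(\cdot)\|$. This gives
\[
\big\|\,\|B\|_*\big\|_{(\tau)}\le\E\|B\|_*+C\sqrt{\omega\tau}\,\E\|W(d)\|+C\omega\tau\le\E\|B\|_*+C\sqrt{\omega\tau}.
\]
We have proved \eqref{eq:m2} and the operator norm part of \eqref{eq:m1}.

Finally, \eqref{eq:m2} for a pair of rows gives $\big\|\,\|M_{ab}\|_F\big\|_{(\tau)}^2\le C(\mu\tau+\mu^2\Psi^2)$. Minkowski's inequality with exponent $\tau/4$ then yields $\big\|\,|M_T|_4\big\|_{(\tau)}^2\le CK(\mu\tau+\mu^2\Psi^2)$, which completes \eqref{eq:m1}. \qed
\end{proof}

The Hadamard step makes $\mu$ small, as in \cite{AC,Ch}. Write $\kappa_K=K/n+(K\Psi/n)^2$.

\begin{lemma}\label{lem:had}
In the extended model the following hold.
\begin{itemize}
\item[(i)] Fix $T$ with $|T|\le K$. Let $\tau\ge\log n$, and assume that $\Gamma=\kappa_K\tau(\tau+\log^2n)$ is at most $1/144$. With probability at least $1-e^{-\tau}$,
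\[
\Delta(M_T)\le C\Gamma,\qquad\|M_T\|_F^2\le C(1+K^2\tau/n).
\]
\item[(ii)] For $m\ge2$, we have $\E\sum_{|S|=m}\|M_S\|_F^{2m}\le(Cm^5\kappa)^m$.
\end{itemize}
\end{lemma}

\begin{proof}
Each entry of $U$ is a Rademacher sum of variance $1/n$. By Hoeffding's inequality, $\max_j\|u_j\|_2^2\le12\tau/n$ except with probability $4ne^{-3\tau}\le4e^{-2\tau}$. Apply Lemma~\ref{lem:mom} with $\mu=12\tau/n$, and use $\PP(Y>e^2\|Y\|_{(\tau)})\le e^{-2\tau}$ twice. The total failure probability is at most $6e^{-2\tau}\le e^{-\tau}$. This proves (i).

An entry of $M_{ab}$ has the form $\sum_{j,l}B_{jl}d_jd_lx_jy_l$, where $B=V_a^TV_b$ and $x,y$ are columns of $U$. We have $\E x_j^2y_l^2\le3/n^2$ and $\|B\|_F^2\le n$. So the diagonal part has second moment at most $3\Psi^2/n^2$, and the remaining part at most $6/n$. The entry therefore has second moment at most $C\kappa/k$. It is a polynomial of degree at most $4$ in the signs of $\cD$ and $\cR$. By (F5) and Minkowski's inequality, $\E\|M_S\|_F^{2m}\le(Cm^6\kappa/k)^m$ when $|S|=m$. Multiplying by $\binom km\le(ek/m)^m$ gives (ii). \qed
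\end{proof}

\begin{lemma}\label{lem:point}
If $\|M_S\|\le1/8$, then
\[
\PP(X_a=1\text{ for all }a\in S\mid\cD,\cR)\le q^{|S|}\exp(17\|M_S\|_F^2).
\]
\end{lemma}

\begin{proof}
Write $B=M_S$. Since $\tr B=0$, we have $\det(I+B)^{-1/2}\le e^{\|B\|_F^2}$. Also $I-(I+B)^{-1}\preceq B$. So the probability is at most $q^{|S|}e^{\|B\|_F^2}\,\E e^{\xi^TB\xi/2}$, where the $\xi_a$ are independent standard planar Gaussian vectors conditioned to lie in $\cU$.

Each $\xi_a$ is symmetric, and conditioning on a cone does not change the law of its length. Hence
\[
\E e^{\langle y,\xi_a\rangle}\le\sum_{i\ge0}\frac{\|y\|_2^{2i}\,2^ii!}{(2i)!}\le e^{\|y\|_2^2}.
\]
Use (F1), and then this bound twice. With $\zeta$ a standard Gaussian vector,
\begin{align*}
\E e^{\xi^TB\xi/2}&\le\E e^{2\xi^TB\xi'}\le\E e^{4\|B\xi'\|_2^2}=\E e^{\sqrt8\,\zeta^TB\xi'}\\
&\le\E e^{8\|B\zeta\|_2^2}=\det(I-16B^2)^{-1/2}\le e^{16\|B\|_F^2}.
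\end{align*}
This proves the lemma. \qed
\end{proof}

We now prove the theorem. Let $\tau_0=c_2(\kappa L)^{-1/3}$, where $c_2$ is a small constant. We choose $c$ after $c_2$, so that $\tau_0$ exceeds a large multiple of $\log n$. Then $\kappa\tau_0(\tau_0+\log^2n)\le2c_2^3/L$. By Lemma~\ref{lem:had}(i), the event $\cG=\{\Delta(M)\le c_1/L\}$ satisfies $\PP(\cG^c)\le e^{-\tau_0}$.

Put $\Lambda=\PP(X\in A\mid\cD,\cR)/\bar Q$. By \eqref{eq:expansion},
\begin{equation}\label{eq:split}
\frac{|\PP(X\in A)-Q(A)|}{\bar Q}\le\sum_{m\ge2}\frac{\E[|J_m|\one_\cG]}{\bar Q}+e^{-\tau_0}+\E[\Lambda\one_{\cG^c}].
\end{equation}
By Lemmas~\ref{lem:exp} and \ref{lem:had}(ii), the $m$th term of the sum is at most
\[
\min\{(Cm^5\kappa L)^{m/2},\ 2^{1-m}\}.
\]
Use the first bound for $m\le(\kappa L)^{-1/10}$ and the second for larger $m$. This shows that the sum is at most $C\kappa L$.

It remains to prove that
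\begin{equation}\label{eq:Lambda}
\PP(\Lambda>e^{\tau/2})\le4e^{-\tau}\qquad\text{for all }\tau\ge\tau_0 .
\end{equation}
Indeed, \eqref{eq:Lambda} gives
\[
\E[\Lambda\one_{\cG^c}]\le e^{\tau_0/2}\,\PP(\cG^c)+\int_{e^{\tau_0/2}}^\infty4y^{-2}\,dy\le5e^{-\tau_0/2}\le C\kappa L,
\]
and then \eqref{eq:split} proves the theorem. Since $\Lambda\le e^L$, we need only consider $\tau_0\le\tau\le2L$.

\medskip\noindent\emph{Case (a).} Apply Lemma~\ref{lem:had}(i) with $T=[k]$ and $K=k$. The hypotheses give $L\Gamma\le3c\tau$, and hence $\Gamma\le6c$. So, with probability at least $1-e^{-\tau}$, we have $\Delta(M)\le c_1$ and $L\Delta(M)\le Cc\tau$. On this event \eqref{eq:expansion} and \eqref{eq:J1} give $\Lambda\le2e^{Cc\tau}\le e^{\tau/2}$.

\medskip\noindent\emph{Case (b).} Here $\|M\|$ may be large, and Lemma~\ref{lem:exp} no longer applies. We use the random subset proof of the Chernoff bound \cite{IK}, restricted to subsets on which $M$ is small.

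Replacing $r$ by $-r$ complements $X$ and exchanges $q$ with $1-q$. So we may assume that $A=\{x:|x|\ge j\}$, where $j=\lceil(q+\epsilon)k\rceil$. We may also assume $j\le k$. We claim that some $\eta\in(0,1]$ satisfies
\begin{equation}\label{eq:eta}
\eta^2k\le\frac{8L}{v},\qquad\frac{(1-\eta+\eta q)^k}{(1-\eta)^{k-j}}\le(k+1)\bar Q ,
\end{equation}
with the convention $0^0=1$.

If $L\le2\epsilon^2k$, take $\eta=1-e^{-\lambda}$ with $\lambda=2L/(\epsilon k)\le4\epsilon$. Then $\eta^2k\le\lambda^2k\le8L$. By Hoeffding's lemma, the quotient in \eqref{eq:eta} is at most $e^{k(\lambda^2/8-\lambda\epsilon)}\le e^{-L}$.

Otherwise, let $\KL(y)=\int_q^y\frac{y-x}{x(1-x)}\,dx$ be the relative entropy of $\mathrm{Bernoulli}(y)$ with respect to $\mathrm{Bernoulli}(q)$. Choose $y\in(q,j/k]$ with $k\KL(y)=\min\{L,k\KL(j/k)\}$, and put $\eta=\frac{y-q}{y(1-q)}$. Then
\[
\frac Lk\ge\KL(y)\ge\frac{(y-q)^2}{2y(1-q)}\ge\frac{\eta^2\sigma^2}{2}.
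\]
The quotient in \eqref{eq:eta} is at most $e^{-k\KL(y)}$. The standard estimate $Q(|x|=j)\ge e^{-k\KL(j/k)}/(k+1)$ completes the proof of \eqref{eq:eta}.

Let $T$ contain each element of $[k]$ with probability $\eta$, independently of each other and of the hash. Put $K=\min\{k,2\eta k\}$, so that $\PP(|T|\le K)\ge1/2$ and $K^2\le32kL/v$. By the hypothesis in (b), each of
\[
K^2/n,\qquad(KL^2/n)^2,\qquad(KL\Psi/n)^2
\]
is at most $32c$. Hence $\Gamma\le4\kappa_KL^2+2\kappa L\log^2n\le C\sqrt c$. Consider the family
\[
\cF=\{S\subseteq[k]:\ \|M_S\|\le1/8,\ \ 17\|M_S\|_F^2\le\tau/4\}.
\]
It is determined by $\cD,\cR$ and is closed under taking subsets. By Lemma~\ref{lem:had}(i), each fixed set of size at most $K$ lies outside $\cF$ with probability at most $e^{-\tau}$. Fubini's theorem and Markov's inequality show that $\PP_T(T\in\cF)\ge1/4$, except on a set of $(\cD,\cR)$ of probability at most $4e^{-\tau}$.

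Fix $(\cD,\cR)$ outside this set, and identify binary strings with their supports. For every $x\in A$,
\[
\sum_{S\in\cF,\ S\subseteq x}\eta^{|S|}(1-\eta)^{k-|S|}=(1-\eta)^{k-|x|}\,\PP_T(T\cap x\in\cF)\ge\tfrac14(1-\eta)^{k-j}.
\]
By Lemma~\ref{lem:point}, the sum on the left, evaluated at $x=X$, has expectation over $g$ at most $e^{\tau/4}(1-\eta+\eta q)^k$. Markov's inequality and \eqref{eq:eta} give $\Lambda\le4(k+1)e^{\tau/4}$. This is at most $e^{\tau/2}$, because $\tau$ exceeds a large multiple of $\log n$. So \eqref{eq:Lambda} holds, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:short}}

Since $\sum_j\|u_j\|_2^2=2$, we have $\kappa\ge2/n$. Let $\cG=\{\Delta(M)\le c_1\}$. Apply \eqref{eq:m1} with $K=k$ and $\tau=c_3/\kappa$, where $c_3$ is a small constant and $c$ is much smaller. Markov's inequality gives
\[
\PP(\cG^c)\le e^{-c_3/\kappa}\le e^{-L}n^{-2}.
\]

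For $|S|=m$ with $2\le m\le\min\{k,L+\log^2n\}$, apply \eqref{eq:m2} with $K=m$ and $\tau=2m$. It gives $\E\|M_S\|_F^{2m}\le(Cm^2\kappa/k)^m$. By \eqref{eq:J2},
\[
\E[|J_m|\one_\cG]\le\big(C(m+L)\kappa\big)^{m/2}\bar Q .
\]
In this range $(m+L)\kappa\le2c$. So the term $m=2$ is at most $C\kappa L\bar Q$, and the other terms sum to at most $C(\kappa L)^{3/2}\bar Q$.

For $m>L+\log^2n$, inequality \eqref{eq:J1} gives $|J_m|\le(2/3)^m\bar Q$ on $\cG$. These terms sum to at most $Cn^{-2}\bar Q$. Therefore
\begin{equation}\label{eq:second}
\PP(X\in A)=Q(A)+\E[J_2\one_\cG]+O\big((\kappa L)^{3/2}\bar Q\big).
\end{equation}
Together with the bound for $m=2$, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We use the standard lower bound $\PP(d_1+\dots+d_m\ge z\sqrt m)\ge e^{-Cz^2}$, valid for $1\le z\le\sqrt m$. With Hoeffding's inequality it gives $2\epsilon^2k\le L\le C\epsilon^2k$.

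\medskip\noindent\emph{Part (i).} Take $p=e_1$ and $r=e_{n/2+1}$. Then $\cH p$ is constant, while $\cH r$ is positive on the first half of the coordinates and negative on the second. Condition on $\cR$. We are in the short model with $\mu=2/n$ and $\kappa=2k/n$, so \eqref{eq:second} applies. In a suitable basis $Z_a=(Y_a,Y_a')$, where
\begin{equation}\label{eq:Y}
Y_a=\sqrt{\frac2n}\sum_{j\le n/2}d_jg_{j-a},\qquad Y'_a=\sqrt{\frac2n}\sum_{n/2<j\le n}d_jg_{j-a}.
\end{equation}
In this basis the function $f=2\one_\cU-1$ is $\pm\sign(y^2-y'^2)$. Under standard Gaussian measure, $\E|y^2-y'^2|=4/\pi$ and $\E(y^2-y'^2)^2=4$. By symmetry, the component of $f$ of degree two is thus $\pm(y^2-y'^2)/\pi$.

Let $B$ be the cross-covariance of $Z_a$ and $Z_b$ in this basis. The component $f_j$ contributes at most $\|B\|^j\|f_j\|_\gamma^2$ in absolute value to $\E[f(Z_a)f(Z_b)\mid\cD]$, because conditional expectation acts on that chaos through the $j$th tensor power of $B$. Hence
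\[
b_{\{a,b\}}=\frac2{\pi^2}\big(B_{11}^2+B_{22}^2-B_{12}^2-B_{21}^2\big)+O(\|B\|^4).
\]
Each entry of $B$ is $2/n$ times a sum of distinct monomials $d_jd_l$. There are $n/2-|a-b|$ of them in each diagonal entry, and at most $|a-b|$ in each other entry. Moreover $\E\|B\|^4\le C/n^2$ by (F5), $|b_{\{a,b\}}|\le1$, and $\PP(\cG^c)\le n^{-2}$. It follows that
\[
\E[b_{\{a,b\}}\one_\cG]=\frac8{\pi^2n}+O\Big(\frac k{n^2}\Big)\ge\frac1{2n}.
\]
On $A$ we have $\sum_{a<b}\chi_{\{a,b\}}(x)=\frac12((2|x|-k)^2-k)\ge\frac32\epsilon^2k^2$. By symmetry, all the numbers $\E_Q[\chi_{\{a,b\}}\one_A]$ are equal, and hence positive. Therefore
\[
\E[J_2\one_\cG]\ge\frac{3\epsilon^2k^2}{4n}\,Q(A).
\]
This is at least a constant times $(kL/n)Q(A)$. For small $c$ it dominates the remainder in \eqref{eq:second}, which proves (i).

\medskip\noindent\emph{Part (ii).} Let $C_2$ be a large constant, and let $s$ be the least power of two with $s^3\ge C_2\epsilon n$. Put $m=n/s$. Since $\epsilon^2\le L/k$, we have $s^6\le64C_2^2Ln^2/k$. So the hypothesis $kL^5\ge Cn^2$ makes $s/L$ as small as we wish. In particular $m\ge n/L\ge k$. Also $s\ge n^{1/6}$ and, as $n$ is large, $s\le m/2$ and $4$ divides $m$.

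Write $\cH=\cH_s\otimes\cH_m$, and take
\[
p=s^{-1/2}\one_s\otimes e_1,\qquad r=s^{-1/2}\one_s\otimes e_{m/2+1}.
\]
With probability $4^{-s}$, the matrix $\cR$ fixes both vectors. Then $X_a=\one[|Y_a|<|Y'_a|]$, where $Y_a,Y_a'$ are given by \eqref{eq:Y} with $m$ in place of $n$. With probability at least $m^{-1}e^{-Cs}$, we also have
\[
\sum_{j\le m/2}d_j=0,\qquad\sum_{m/2<j\le m}d_j\ge\sqrt{sm/2}.
\]

Fix such $\cR$ and $\cD$. At most $2m$ variables $g_l$ occur in the $Y_a$ and $Y_a'$. Let $\PP^*$ be the law under which each of them has mean $\sqrt{s/m}$. Then $\E_g(d\PP^*/d\PP)^2\le e^{2s}$. Under $\PP^*$, the variables $Y_a$ and $Y'_a$ are independent with unit variance. Their means are $0$ and $\beta$, where $\beta^2\ge s^3/n\ge C_2\epsilon$. With $\Phi$ the normal distribution function,
\[
\PP^*(X_a=1)=\tfrac12+2\big(\Phi(\beta/\sqrt2)-\tfrac12\big)^2\ge\tfrac12+2\epsilon ,
\]
provided that $C_2$ is large and $c$ is small. Since $|X|/k\le1$, this implies $\PP^*(X\in A)\ge\epsilon$. Cauchy--Schwarz gives $\PP(X\in A\mid\cD,\cR)\ge\epsilon^2e^{-2s}$. Thus
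\[
\PP(X\in A)\ge n^{-2}e^{-Cs}\ge e^{-C's}\ge e^{-L/2},
\]
which proves (ii). \qed

\end{document}
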